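# Exact but Asymptotically Random: Shapley Values for Product-Kernel Methods in Large Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Product-kernel models admit fast, exact Shapley values when a feature is removed by setting its kernel factor to one, as in PKeX-Shapley. We ask what these values converge to as the training set grows. For a well-specified Gaussian process, each attribution is a Brownian motion run on a clock determined by the inputs. For the RBF kernel on continuous features this clock is unbounded, and we find the joint limit law, with exact constants, for every bounded design with a density and for isotropic Gaussian designs. Predictions converge everywhere. The attributions, however, share one divergent term, and their differences behave like those of an additive model drawn independently of the truth. The ranking of the active features therefore becomes uniformly random. In high dimension, a related failure appears at moderate sample sizes. With $d$ features, squared bandwidth proportional to $d$, and $n\le d^2$ samples, only a fraction $\Theta(\min\{1,d/n\})$ of an attribution's variance depends on the value of its own feature. We also give a change of base kernel that restores convergence at no extra cost.

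## 1 Introduction

Shapley values (Shapley, 1953) are a standard way to divide a prediction among input features (Lundberg and Lee, 2017). For kernel methods, RKHS-SHAP estimates the required coalition values through mean embeddings (Chau et al., 2022). Mohammadi, Chau and Muandet (2025) avoid this estimation for product kernels. Their method, PKeX-Shapley, replaces each absent kernel factor by one and computes the resulting Shapley values exactly in $O(d^2n)$ time. QuadraSHAP accelerates the same computation by quadrature and applies it to RBF models with thousands of features (Mohammadi et al., 2026).

An attribution has two sources of error. One is computational, and these algorithms control it. The other is statistical, since the model was fitted to a finite sample. Interventional Shapley values average predictions, so they have a population counterpart that can be estimated (Whitehouse et al., 2026). There is also an asymptotic theory for bounded linear functionals of kernel ridge regression (Tuo and Zou, 2024). Neither theory covers PKeX-Shapley, which is defined through dual coefficients and need not be a bounded functional. To our knowledge, nobody has asked: *when the fitted model converges to the truth, what does its exact explanation converge to?*

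We first describe the whole trajectory of an attribution under a Gaussian process (GP) model, for any normalized product kernel (Theorem 1). Our main result is the joint limit law for the RBF kernel (Theorem 3). After centering and rescaling, the explanation is that of an additive function *independent of the function being learned*. Every ordering of the active features occurs for infinitely many sample sizes, even when the prior and noise level are correct.

We then let the dimension grow, with a bandwidth of the order given by the median heuristic. Once $n$ is much larger than $d$, an attribution is dominated by a term that does not involve the feature's value. It becomes uncorrelated with the interventional Shapley value of the very model it explains (Theorem 6).

## 2 Background

**Notation.** Let $\mathcal D=\{1,\dots,d\}$ with $d\ge2$. The kernel $k=\prod_jk_j$ has continuous factors with $k_j(t,t)=1$, and $k_{\mathcal S}=\prod_{j\in\mathcal S}k_j$. The reproducing kernel Hilbert spaces (RKHSs) of $k$ and $k_j$ are $\mathcal H$ and $\mathcal H_j$. The labels are $y^{(i)}=f(\mathbf x^{(i)})+\varepsilon_i$, with i.i.d. centered noise of variance $\tau^2$. The inputs, the noise and $f$ are independent. We write $\mathbf K$ for the kernel matrix and $g(\mathbf X)$ for the vector of values of $g$ at the inputs. Proofs are in Appendix C.

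**Ridge regression.** For $\rho>0$, put $\mathbf K_\rho=\mathbf K+\rho I$. The fit is $\hat f=\sum_i\alpha_ik(\mathbf x^{(i)},\cdot)$ with $\boldsymbol\alpha=\mathbf K_\rho^{-1}\mathbf y$, which is the GP posterior mean when $\rho=\tau^2$. The fit *with intercept* adds $\alpha_0=\mathbf 1^\top\mathbf K_\rho^{-1}\mathbf y/\mathbf 1^\top\mathbf K_\rho^{-1}\mathbf 1$ and uses $\boldsymbol\alpha=\mathbf K_\rho^{-1}(\mathbf y-\alpha_0\mathbf 1)$. There is no intercept unless stated.

For any function $g$, define
$$Q_n(g)=g(\mathbf X)^\top\mathbf K_\rho^{-1}g(\mathbf X)=\min_{h\in\mathcal H}\Big\{\rho^{-1}\sum_{i=1}^n(g-h)^2(\mathbf x^{(i)})+\|h\|_{\mathcal H}^2\Big\}.\tag{1}$$
The minimizer is $\hat g=\sum_i\beta_ik(\mathbf x^{(i)},\cdot)$ with $\boldsymbol\beta=\mathbf K_\rho^{-1}g(\mathbf X)$. Moreover,
$$Q_n(g)=\rho\|\boldsymbol\beta\|^2+\|\hat g\|_{\mathcal H}^2,\qquad \boldsymbol\alpha^\top g(\mathbf X)=\boldsymbol\beta^\top\mathbf y.\tag{2}$$

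**Shapley value.** PKeX-Shapley explains a point $\mathbf x$ through the game $v_{\mathbf x}(\mathcal S)=\boldsymbol\alpha^\top k_{\mathcal S}(\mathbf X_{\mathcal S},\mathbf x_{\mathcal S})$. Its Shapley values are
$$\phi_j^{\mathbf x}=\sum_{\mathcal S\not\ni j}\mu(|\mathcal S|)\big(v_{\mathbf x}(\mathcal S\cup\{j\})-v_{\mathbf x}(\mathcal S)\big),\qquad\mu(s)=\int_0^1t^s(1-t)^{d-1-s}dt.$$
Expanding a product (Owen, 1972; Mohammadi et al., 2026) gives $\phi_j^{\mathbf x}=\boldsymbol\alpha^\top\psi_j(\mathbf X)$, where
$$\psi_j(\mathbf z)=\big(k_j(x_j,z_j)-1\big)W_j(\mathbf z),\qquad W_j(\mathbf z)=\int_0^1\prod_{l\ne j}\big(1-t+t\,k_l(x_l,z_l)\big)dt.\tag{3}$$
The *interventional* Shapley value of a function $h$ uses the game $\mathcal S\mapsto\mathbb E\,h(\mathbf x_{\mathcal S},X_{\mathcal D\setminus\mathcal S})$ instead, with $X$ drawn from a background distribution.

**Magnitude.** Let $\mathcal X_j\subseteq\mathbb R$ be the range of feature $j$. Its *magnitude* is $m_j=\|1\|_{\mathcal H_j}^2$, computed on $\mathcal X_j$, with $m_j=\infty$ if $1\notin\mathcal H_j$. For kernels of the form $e^{-\mathrm{distance}}$, this is the metric invariant of Leinster (2013); see Meckes (2015, Theorem 4.1).

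**Mixing convergence.** We write $Z_n\Rightarrow_{\rm mix}Z$ if, conditionally on *any* fixed event of positive probability, the law of $Z_n$ converges to that of $Z$ (Rényi, 1958). In particular, the limit is independent of $f$.

## 3 Large-Sample Shapley Values for Product-Kernel Learning Methods

This section keeps $d$ fixed. We begin with general product kernels and then derive the joint limit for the RBF kernel.

### 3.1 Attributions as a Brownian Motion

Fix an input sequence that visits every nonempty open subset of $\mathcal X=\prod_j\mathcal X_j$ infinitely often. Almost every i.i.d. sequence with full support qualifies. Fix also $\mathbf x\in\mathcal X$ and a feature $j$ with $k_j(x_j,\cdot)\not\equiv1$.

**Theorem 1.** *Let $f\sim\mathrm{GP}(0,k)$, let the noise be Gaussian, and let $\rho=\tau^2>0$. As a process in $n$, the attribution $\phi_j^{\mathbf x}$ has the law of $B(Q_n(\psi_j))$, where $B$ is standard Brownian motion.*

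*(i) If every $m_l$ is finite, then $\phi_j^{\mathbf x}$ converges almost surely to a centered Gaussian variable with variance*
$$\sum_{\mathcal S\ni j}\frac1{|\mathcal S|^2}\prod_{l\in\mathcal S}(m_l-1).$$

*(ii) If some $m_l$ is infinite, then $Q_n(\psi_j)\to\infty$ and $\phi_j^{\mathbf x}/\sqrt{Q_n(\psi_j)}\Rightarrow_{\rm mix}\mathcal N(0,1)$. Almost surely, $\limsup_n\phi_j^{\mathbf x}=+\infty$ and $\liminf_n\phi_j^{\mathbf x}=-\infty$.*

A single feature of infinite magnitude thus destabilizes the attributions of all features. On bounded intervals, the Laplacian kernel falls under (i), while the RBF, ARD and Cauchy kernels fall under (ii); see Appendix A. The clock $Q_n(\psi_j)$ can be computed without labels.

**Restoring convergence.** Even in case (i), a feature that $f$ ignores can keep a nonzero attribution. Magnitude identifies the correction.

**Proposition 2.** *Let every $m_l$ be finite, and fix $f\in\mathcal H$ and $\rho>0$. Replace each absent factor $k_l$ by a constant $\kappa_l>0$. Then $\phi_j^{\mathbf x}$ converges in mean square. Its limit vanishes for every $f\in\mathcal H$ that ignores feature $j$ if and only if $\kappa_j=1/m_j$.*

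For $0<\kappa<1$, the base kernel $\kappa+(1-\kappa)k_{\rm RBF}$ has magnitude $1/\kappa$ on an interval. After division by $\kappa$, the correct replacement constant is one. Hence, with the classical ANOVA factors $1+c\,k_{\rm RBF}$, $c>0$ (see Durrande et al., 2013), the unchanged PKeX-Shapley algorithm has both properties in Proposition 2.

### 3.2 Limit Law for the RBF Kernel

Let $k_j(s,t)=\exp(-(s-t)^2/2\sigma_j^2)$ with fixed bandwidths. Let $\rho=n\lambda$ be deterministic, with $\lambda=\lambda_n\to0$ and $\inf_n\rho>0$. This includes GP regression. Put $L=\log(1/\lambda)$. The inputs are i.i.d. with a law $\mathbb P$ of either of two types.

- **Bounded design.** $\mathbb P$ has bounded support and is not singular with respect to Lebesgue measure. Features may be dependent. Set $q=0$ and $N=\lfloor L/\log L\rfloor$.
- **Gaussian design.** The features are independent Gaussians with variances $\varsigma^2\sigma_j^2$. Let $q\in(0,1)$ solve $q=\varsigma^2(1-q)^2$, and set $N=\lfloor L/\log(1/q)\rfloor$.

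Let $\mathcal A\subseteq\mathcal D$ be the set of active features, with $a=|\mathcal A|$ and $b=d-a$. Define
$$\theta=\sqrt{\frac{1+q}{1-q}},\qquad R=\theta\sqrt{N/2},\qquad D_p=\frac{b!}{\Gamma(1+b/2)^2\,\Gamma(1+b+p/2)},$$
and the two divergent scales
$$t_n^2=D_aR^{d+b},\qquad s_n^2=D_{a-1}R^{d+b-1}.$$
Write $\bar\phi^{\mathbf x}=d^{-1}\sum_j\phi_j^{\mathbf x}$.

**Theorem 3.** *Let $f\sim\mathrm{GP}(0,k_{\mathcal A})$ with $a\ge2$. Take independent $\zeta_0\sim\mathcal N(0,1)$ and $\zeta_j\sim\mathrm{GP}(0,k_j)$ for $j\in\mathcal A$, and set $\zeta_j=0$ for the other features.*

*(i) $\hat f(\mathbf x)\to f(\mathbf x)$ in probability for every $\mathbf x\in\mathbb R^d$.*

*(ii) Jointly over all features and any finite set of points,*
$$\frac{\phi_j^{\mathbf x}}{t_n}\Rightarrow_{\rm mix}-\frac{\zeta_0}{d},\qquad\frac{\phi_j^{\mathbf x}-\bar\phi^{\mathbf x}}{s_n}\Rightarrow_{\rm mix}\frac1{d-1}\Big(\zeta_j(x_j)-\frac1d\sum_{l=1}^d\zeta_l(x_l)\Big).$$

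*(iii) With an intercept, (i) still holds, and $\phi_j^{\mathbf x}/s_n$ itself has the second limit in (ii).*

By (i), interventional Shapley values with any fixed finite background converge to those of $f$. The centered PKeX-Shapley values instead describe the additive function $\sum_j\zeta_j(x_j)$, which is independent of $f$. For bounded designs, neither the scales nor the limit depend on $\mathbb P$.

The intuition comes from the identity
$$v_{\mathbf x}(\mathcal S)=\prod_{l\notin\mathcal S}(2\pi\sigma_l^2)^{-1/2}\int\hat f(\mathbf x_{\mathcal S},\mathbf z)\,d\mathbf z.$$
Removal integrates the fit over the whole space. With more data, the fit extrapolates over a larger region, and distant points dominate the integral.

**From values to rankings.** The limit law determines how features are ordered.

**Proposition 4.** *In Theorem 3, rank the features by $\phi_j^{\mathbf x}$, with or without an intercept. Conditionally on any event of positive probability, each ordering of $\mathcal A$ has limiting probability $1/a!$. If $b\ge1$, each active feature falls below all inactive features with limiting probability $1/2$. Almost surely, every ordering of $\mathcal A$ occurs for infinitely many $n$. Without an intercept, the same holds for the ranking by $|\phi_j^{\mathbf x}|$.*

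**Other targets.** Additive GP targets keep their contrasts. Divergence, on the other hand, also occurs for fixed and very simple targets.

**Proposition 5.** *The following limits hold in probability.*

*(i) Let $f=\sum_jf_j(x_j)$, where the $f_j$ are independent and each is either $\mathrm{GP}(0,k_j)$ or zero. Then*
$$\frac{\Gamma(\frac{d+1}2)}{R^{d-1}}\big(\phi_j^{\mathbf x}-\bar\phi^{\mathbf x}\big)\to\frac1{d-1}\Big(f_j(x_j)-\frac1d\sum_lf_l(x_l)\Big).$$

*(ii) Under a bounded design, let $f$ be a polynomial of degree $r$ with leading homogeneous part $F$, and let $Z_1,\dots,Z_d$ be independent standard normals. For all $j$ and $\mathbf x$,*
$$\frac{\phi_j^{\mathbf x}}{R^{d+r}}\to-\frac{\mathbb E\,F(\sigma_1Z_1,\dots,\sigma_dZ_d)}{d\,\Gamma(1+(d+r)/2)}.$$

For $f(\mathbf x)=x_1^2$, all $d$ attributions tend to $-\infty$, and their ratios tend to one.

**Comparison to recovery experiments.** Mohammadi et al. (2025) report good recovery of active features with support vector regression. We do not analyze that loss, but Theorem 3(iii) shows that recovery is compatible with our conclusions. Apart from the common factor $(d-1)^{-2}$, the limit variance is $a/d^2$ for an inactive feature and $1-2/d+a/d^2$ for an active one. For large $d$, absolute values therefore largely separate the two groups, although the signs and the order within $\mathcal A$ are random.

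## 4 Explaining High-Dimensional Models

The scales in Theorem 3 grow only polylogarithmically. We now show a failure that sets in at sample size of order $d$.

Let all coordinates of the inputs and of the explained point $\mathbf x$ be independent copies of a variable $Z$. Assume that $\mathbb EZ=0$, $\mathbb EZ^2=1$, $\mathbb EZ^6<\infty$, and that the support of $Z$ has at least three points. Use the RBF kernel with $\sigma_j^2=d/\gamma$ for a fixed $\gamma>0$. Let $\mathbb E_{x_j}$ average over $x_j$ alone, and let $\mathbb E$ average over all randomness.

**Theorem 6.** *Let $f\sim\mathrm{GP}(0,k)$ and $\rho=\tau^2>0$, with or without an intercept. For $d\ge d_0$, $2\le n\le d^2$ and $l\ne j$,*
$$\mathbb E(\phi_j^{\mathbf x})^2\asymp\mathbb E(\phi_j^{\mathbf x}-\phi_l^{\mathbf x})^2\asymp\frac n{d^2},\qquad\mathbb E\big(\phi_j^{\mathbf x}-\mathbb E_{x_j}\phi_j^{\mathbf x}\big)^2\asymp\frac{\min\{n,d\}}{d^2}.$$
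*If $\chi_j$ is the interventional Shapley value of either $f$ or $\hat f$, with the input law as background, then*
$$\operatorname{Corr}(\phi_j^{\mathbf x},\chi_j)^2\le C\,d/n.$$
*All constants, including $d_0$, depend only on $\gamma$, $\tau$ and the law of $Z$.*

The mechanism is visible in the expansion $k_j(x_j,z_j)-1\approx\frac\gamma d\big(x_jz_j-\frac12z_j^2-\frac12x_j^2\big)$. The contribution of $x_jz_j$ stops growing at $n\asymp d$. That of $z_j^2$, which does not involve $x_j$, keeps growing until $n\asymp d^2$. These are the known sample sizes for learning linear and quadratic functions with kernels (Ghorbani et al., 2021). The estimate for $\phi_j^{\mathbf x}-\phi_l^{\mathbf x}$ shows that the dominant term is not a shift common to all features.

## 5 Conclusion, Limitation, and Discussion

Exact computation does not by itself give a product-kernel explanation a population meaning. For the RBF kernel and interacting GP targets, predictions converge while the ranking of active features becomes independent of the truth. In high dimension, the part of an attribution that responds to the feature's value is overtaken once $n\gg d$. Proposition 2 offers one remedy. Using an interventional game is another.

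The analysis has limits. Bandwidths and ridges are deterministic, and the loss is quadratic. Theorem 3 is asymptotic and gives no accuracy guarantee at a given $n$. Theorem 6 is non-asymptotic, but assumes independent features and $n\le d^2$. We report no experiments. The MMD and HSIC attributions of Mohammadi et al. (2025) are built from averages of bounded functions and do not diverge in this way. Data-driven tuning, other losses, and the joint limit for the Cauchy kernel remain open.

## Appendix

The appendix has four parts.

- **Magnitudes of base kernels:** §A treats the usual examples.
- **Expansions of the RBF kernel:** §B collects the series used in the proofs.
- **Proofs:** §C proves all results.
- **FAQ:** §D relates them to the closest earlier work.

## A Magnitudes of Base Kernels

**Laplacian kernel.** On $[0,\ell]$, let $w=\frac12(\delta_0+\delta_\ell+dt/\sigma)$. Direct integration gives $\int e^{-|s-t|/\sigma}w(dt)=1$ for $s\in[0,\ell]$. The magnitude is therefore the mass of $w$, namely $1+\ell/(2\sigma)$ (Leinster, 2013).

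**RBF, ARD and Cauchy kernels.** Suppose that the spectral measure of a stationary kernel has infinite support, has no atom at zero, and is determined by its moments. Then its RKHS on a set with nonempty interior contains no nonzero constant (Dette and Zhigljavsky, 2021, Theorem 1.1). This covers Gaussian and Cauchy factors, so their magnitude on an interval is infinite.

**RBF plus a constant.** By the previous fact, the RKHS of $\kappa+(1-\kappa)k_{\rm RBF}$ on an interval is the orthogonal sum of the RKHSs of its two terms. Its magnitude is $1/\kappa$.

## B Expansions of the RBF Kernel

In the setting of §3.2, rescale so that $\sigma_j=1$, and translate a Gaussian design to have mean zero. Let $h_m$ be the orthonormal Hermite polynomials of $\mathcal N(0,1)$. Define
$$e_m(t)=\begin{cases}e^{-t^2/2}\,t^m/\sqrt{m!},&q=0,\\[2pt](1-q^2)^{1/4}q^{m/2}e^{-(1-q)t^2/2}\,h_m\big(t\sqrt{(1-q^2)/q}\big),&q>0.\end{cases}$$
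Then $k_j(s,t)=\sum_me_m(s)e_m(t)$, and the products $e_\nu(\mathbf z)=\prod_je_{\nu_j}(z_j)$ form an orthonormal basis of $\mathcal H$ on $\mathbb R^d$ (Steinwart et al., 2006; Rasmussen and Williams, 2006, §4.3.1). Under the Gaussian design, they are also orthogonal in $L^2(\mathbb P)$, with $\|e_\nu\|_{\mathbb P}^2=(1-q)^dq^{|\nu|}$.

For fixed $t$, the values $e_m(t)$ decay at least geometrically. For $q>0$, this follows from Cramér's bound $|h_m(u)|\le Ce^{u^2/4}$.

The constant function has the pointwise expansion
$$1=\sum_mc_me_m(t),\qquad c_{2i}=\Big(\theta\binom{2i}{i}4^{-i}\Big)^{1/2},\qquad c_{2i+1}=0.\tag{4}$$
For $q=0$, this is the Taylor series of $e^{t^2/2}$. For $q>0$, put $z^2=-q$ in Mehler's formula
$$\sum_mz^mh_m(u)h_m(0)=(1-z^2)^{-1/2}\exp\Big(-\frac{z^2u^2}{2(1-z^2)}\Big),$$
and use $h_{2i}(0)=(-1)^i\binom{2i}{i}^{1/2}2^{-i}$.

Write $c_\nu=\prod_jc_{\nu_j}$ and
$$M_p(m)=\sum_{\nu\in\mathbb N_0^p,\ |\nu|\le m}c_\nu^2,$$
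so that $M_p(m)=0$ for $m<0$. Since $\sum_ic_{2i}^2z^i=\theta(1-z)^{-1/2}$, we have $M_p(m)=\theta^p\binom{\lfloor m/2\rfloor+p/2}{\lfloor m/2\rfloor}$ for $m\ge0$. Hence, for fixed $u>0$,
$$M_p(uN)\sim\frac{u^{p/2}R^p}{\Gamma(1+p/2)}.\tag{5}$$

We identify a function $\sum_\nu g_\nu e_\nu$ with its coefficients, write $\|\cdot\|$ for their $\ell^2$ norm, and write $g_{\le m}$ and $g_{>m}$ for truncations by total degree. The function $g=k_{\mathcal S}(\mathbf x_{\mathcal S},\cdot)$ has bounded coefficients, and dominated convergence gives
$$g_\nu=\prod_{j\in\mathcal S}e_{\nu_j}(x_j)\prod_{j\notin\mathcal S}c_{\nu_j},\qquad\|g_{\le m}\|^2\sim M_{d-|\mathcal S|}(m)\quad(m\to\infty).\tag{6}$$

## C Proofs

We start with three auxiliary results. The first two are standard, and the third is the main estimate.

**Proposition 7.** *Let $\xi$ be an i.i.d. standard normal sequence. Let $u_n^1,\dots,u_n^r\in\ell^2$ be deterministic, tend to zero coordinatewise, and have Gram matrices converging to $\Sigma$. Then $(\langle\xi,u_n^i\rangle)_i\Rightarrow_{\rm mix}\mathcal N(0,\Sigma)$.*

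*Moreover, if $Z_n\Rightarrow_{\rm mix}Z$ and $U$ is open with $\Pr(Z\in U)>0$, then almost surely $Z_n\in U$ infinitely often.*

**Proof.** Call the first vector $Y_n$ and its weak limit $Y$. Deleting the first $m$ coordinates changes $Y_n$ by $o_P(1)$ and makes it independent of $\xi_1,\dots,\xi_m$. For an event $E$ and a bounded Lipschitz $h$, it follows that
$$\mathbb E\big[h(Y_n)\Pr(E\mid\xi_1,\dots,\xi_m)\big]\to\mathbb Eh(Y)\,\Pr(E).$$
These conditional probabilities converge in $L^1$ to $\Pr(E\mid\xi)$, which proves mixing.

For the second claim, suppose that $\{Z_n\notin U\text{ for all }n\ge m\}$ has positive probability. Conditioning on it contradicts the portmanteau theorem. ∎

**Proposition 8.** *In the setting of §3.1, fix $\rho$ and a continuous $g$. Then $Q_n(g)$ increases to $\|g\|_{\mathcal H}^2$, interpreted as $\infty$ if $g\notin\mathcal H$. If $g\in\mathcal H$, then $\hat g\to g$ in $\mathcal H$ and $\|\boldsymbol\beta\|\to0$.*

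**Proof.** By (1), $Q_n(g)$ increases to some $Q\le\|g\|_{\mathcal H}^2$. Suppose $Q<\infty$. Then $\hat g$ is bounded in $\mathcal H$, and every weak cluster point $h$ satisfies $\sum_{i\ge1}(g-h)^2(\mathbf x^{(i)})\le\rho Q$. Continuity and the assumption on the inputs force $h=g$. Thus $\hat g\to g$ weakly, and
$$\|g\|_{\mathcal H}^2\le\liminf\|\hat g\|_{\mathcal H}^2\le Q\le\|g\|_{\mathcal H}^2.$$
The remaining claims follow from (2). ∎

**Proposition 9.** *In the setting of §3.2, let $g=k_{\mathcal S}(\mathbf x_{\mathcal S},\cdot)$ and $p=d-|\mathcal S|$. For every $r\ge0$,*
$$\|\hat g-g_{\le N}\|+\sqrt\rho\,\|\boldsymbol\beta\|=o_P(R^{p/2}),\qquad\sum_{|\nu|>2N}|\nu|^r|\hat g_\nu|=o_P(1).$$
*If $\mathcal S=\mathcal D$, the first quantity is $o_P(N^{-r})$.*

**Proof.** Fix $\delta\in(0,1)$ and let $N_\pm=\lfloor(1\pm\delta)N\rfloor$. Write $U_n\preceq\lambda^c$ if $U_n=O_P(\lambda^{c'})$ for every $c'<c$. Every fixed power of $N$ is $\preceq1$.

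*Step 1: norm comparisons.* We claim that
$$\sum_{|\nu|>N_+}|\nu|^r\|e_\nu\|_{\mathbb P}\preceq\lambda^{(1+\delta)/2},\qquad\sup_{u=u_{\le N_+}\ne0}\frac{\|u_{\le N_-}\|}{\|u\|_{\mathbb P}}\preceq\lambda^{-(1-\delta)/2}.\tag{7}$$
For a Gaussian design, both bounds follow from orthogonality and $q^{N_\pm}=\lambda^{1\pm\delta+o(1)}$.

For a bounded design, $N_\pm!=\lambda^{-(1\pm\delta)+o(1)}$, and $C^N\preceq1$ for each constant $C$. The inequality $|\nu|!\le d^{|\nu|}\nu!$ gives $\|e_\nu\|_{\mathbb P}\le C^{|\nu|}/\sqrt{|\nu|!}$, and hence the first bound.

For the second, choose a set $E$ of positive volume on which $\mathbb P$ dominates a positive multiple of Lebesgue measure. Let $V$ be a cube containing $E$ and $[-1,1]^d$, and let $P$ be a polynomial of degree at most $m$. By Markov's inequality, $|P|\le C\|P\|_{\mathbb P}$ on a subset $E'\subseteq E$ with $|E'|\ge|E|/2$. The Remez inequality of Brudnyi and Ganzburg (1973) states that
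$$\sup_V|P|\le\big(4d\,|V|/|E'|\big)^m\sup_{E'}|P|.$$
Bernstein's ellipse inequality, applied in each variable, bounds $|P|$ on the complex unit torus by $(1+\sqrt2)^{dm}\sup_V|P|$. By Parseval's identity, the monomial coefficients of $P$ thus have $\ell^2$ norm at most $C^{m+1}\|P\|_{\mathbb P}$.

Apply this to $P=e^{\|\mathbf z\|^2/2}u$, whose coefficients are $u_\nu/\sqrt{\nu!}$. Since $\nu!\le N_-!$ for $|\nu|\le N_-$, the second bound follows.

*Step 2: high degrees.* Let $\|\cdot\|_n$ be the empirical $L^2$ norm. Since $\mathbb E\|e_\nu\|_n\le\|e_\nu\|_{\mathbb P}$, the first bound in (7) also holds for $\|\cdot\|_n$. Taking $h=g_{\le N_+}$ in (1) gives
$$\rho\|\boldsymbol\beta\|^2+\|\hat g\|^2\le\|g_{\le N_+}\|^2+\lambda^{-1}\|g_{>N_+}\|_n^2.\tag{8}$$
The terms on the right are $\preceq1$ and $\preceq\lambda^\delta$, respectively. Hence $\sqrt n\|\boldsymbol\beta\|\preceq\lambda^{-1/2}$. Because $|\hat g_\nu|=|\boldsymbol\beta^\top e_\nu(\mathbf X)|\le\sqrt n\|\boldsymbol\beta\|\|e_\nu\|_n$, we obtain
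$$\sum_{|\nu|>N_+}|\nu|^r|\hat g_\nu|\preceq\lambda^{\delta/2}.$$
This proves the tail estimate.

*Step 3: low degrees.* Add an independent input $\mathbf x^{(n+1)}$, keep $\rho$, and let $\boldsymbol\beta^+$ be the new coefficient vector for $g$. Block inversion gives $(g-\hat g)(\mathbf x^{(n+1)})=s\,\beta^+_{n+1}$, where the Schur complement $s$ lies in $(0,1+\rho]$. By exchangeability and (2),
$$\mathbb E\|g-\hat g\|_{\mathbb P}^2\le\frac{(1+\rho)^2}{n+1}\,\mathbb E\|\boldsymbol\beta^+\|^2\le(1+1/\rho)^2\,\lambda\,\mathbb EQ_{n+1}(g).$$
Here $\mathbb EQ_{n+1}(g)\le\|g_{\le N_+}\|^2+2\lambda^{-1}\|g_{>N_+}\|_{\mathbb P}^2\preceq1$. So $w=\hat g-g$ satisfies $\|w\|_{\mathbb P}\preceq\lambda^{1/2}$.

By (8), $\sup_\nu|w_\nu|\preceq1$. The first bound in (7) then gives $\|w_{\le N_+}\|_{\mathbb P}\preceq\lambda^{1/2}$, and the second gives $\|w_{\le N_-}\|\preceq\lambda^{\delta/2}$.

*Step 4: the remaining degrees.* Let $\Delta=\|g_{\le N_+}\|^2-\|g_{\le N_-}\|^2$. Subtract from (8) the inequality
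$$\|\hat g_{\le N_-}\|^2\ge\|g_{\le N_-}\|^2-2\|g_{\le N_-}\|\|w_{\le N_-}\|.$$
This yields $\rho\|\boldsymbol\beta\|^2+\|\hat g_{>N_-}\|^2\le\Delta+O_P(\lambda^{\delta/3})$. Therefore
$$\|\hat g-g_{\le N}\|+\sqrt\rho\,\|\boldsymbol\beta\|\le3\sqrt\Delta+O_P(\lambda^{\delta/6}).$$
By (5) and (6), $\limsup\Delta/R^p\le C\delta$, and $\delta$ was arbitrary. If $\mathcal S=\mathcal D$, both $\Delta$ and $\lambda$ decay at least geometrically in $N$. ∎

### Proof of Theorem 1

The labels have covariance $\mathbf K_\rho=\mathbf T\mathbf T^\top$, where the lower triangular Cholesky factors $\mathbf T$ are nested in $n$. Thus $\xi=\mathbf T^{-1}\mathbf y$ and $u=\mathbf T^{-1}\psi_j(\mathbf X)$ are initial segments of infinite sequences, and the $\xi_i$ are independent standard normals. We have
$$\phi_j^{\mathbf x}=\sum_{i\le n}u_i\xi_i,\qquad Q_n(\psi_j)=\sum_{i\le n}u_i^2,$$
which is the Brownian representation. By Proposition 8, the clock tends to $\|\psi_j\|_{\mathcal H}^2$.

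(i) Put $\omega_l=1-k_l(x_l,\cdot)\in\mathcal H_l$. The reproducing property gives $\omega_l\perp k_l(x_l,\cdot)$ and $\|\omega_l\|_{\mathcal H_l}^2=m_l-1$. Each factor under the integral in (3) equals $k_l(x_l,\cdot)+(1-t)\omega_l$. Expanding and integrating,
$$\psi_j=-\sum_{\mathcal S\ni j}\frac1{|\mathcal S|}\prod_{l\in\mathcal S}\omega_l\prod_{l\notin\mathcal S}k_l(x_l,\cdot).$$
The terms are orthogonal in $\mathcal H=\bigotimes_l\mathcal H_l$. This gives the stated variance, and continuity of $B$ gives convergence.

(ii) Suppose $\psi_j\in\mathcal H$. Then its restrictions to lines parallel to axis $l$ belong to $\mathcal H_l$. Setting $z_i=x_i$ for $i\ne j$ leaves $k_j(x_j,\cdot)-1$, so $1\in\mathcal H_j$.

For $l\ne j$, choose $z_j$ with $k_j(x_j,z_j)\ne1$ and set $z_i=x_i$ for $i\notin\{j,l\}$. This leaves a nonzero multiple of $1+k_l(x_l,\cdot)$, so $1\in\mathcal H_l$.

An infinite magnitude therefore forces $Q_n(\psi_j)\to\infty$. Apply Proposition 7 to $(u_1,\dots,u_n,0,\dots)/\sqrt{Q_n(\psi_j)}$, and then to the open sets $(1,\infty)$ and $(-\infty,-1)$. ∎

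### Proof of Proposition 2

Formula (3) now holds with $\psi_j=(k_j(x_j,\cdot)-\kappa_j)W_j$, where the factors in $W_j$ are $(1-t)\kappa_l+t\,k_l(x_l,\cdot)$. This function lies in $\mathcal H$. By (2) and Proposition 8,
$$\phi_j^{\mathbf x}=\langle f,\hat\psi_j\rangle_{\mathcal H}+\boldsymbol\beta^\top\boldsymbol\varepsilon\to\langle f,\psi_j\rangle_{\mathcal H}$$
in mean square. The functions in $\mathcal H$ that ignore feature $j$ are those of the form $1\otimes f_0$ with $f_0\in\bigotimes_{l\ne j}\mathcal H_l$. For them, the limit is $(1-\kappa_jm_j)\langle f_0,W_j\rangle$. Since $W_j(\mathbf x)>0$, this vanishes for all $f_0$ exactly when $\kappa_jm_j=1$. ∎

### Proof of Theorem 3

*Step 1: reduction to deterministic vectors.* This step holds for any $\mathcal A\subseteq\mathcal D$. Write $f(\mathbf z)=\sum_\nu\xi_\nu e_\nu(\mathbf z_{\mathcal A})$ with independent standard normal $\xi_\nu$. Split multi-indices into active and inactive parts $(\nu,\omega)$, and define
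$$(Ju)_\nu=\sum_\omega c_\omega u_{(\nu,\omega)}.$$
For $g=k_{\mathcal S}(\mathbf x_{\mathcal S},\cdot)$, equations (2) and (4) give $v_{\mathbf x}(\mathcal S)=\langle\xi,J\hat g\rangle+\boldsymbol\beta^\top\boldsymbol\varepsilon$. By Cauchy–Schwarz and the boundedness of $c$,
$$\|Ju\|\le M_b(2N)^{1/2}\|u_{\le2N}\|+C\|u_{>2N}\|_{\ell^1}.$$
With $p=d-|\mathcal S|$, Proposition 9 therefore yields
$$\|J\hat g-Jg_{\le N}\|+\|\boldsymbol\beta\|=o_P(R^{(b+p)/2}).\tag{9}$$
Chebyshev's inequality, conditionally on the inputs, now gives
$$v_{\mathbf x}(\mathcal S)=\langle\xi,Jg_{\le N}\rangle+o_P(R^{(b+p)/2}).\tag{10}$$

For $\mathcal S=\mathcal D$, the errors in (9) and (10) are $o_P(1)$, by the last claim of Proposition 9. In that case $g\in\ell^1$, so $Jg_{\le N}\to Jg=(e_\nu(\mathbf x_{\mathcal A}))_\nu$ in $\ell^2$. This proves (i).

*Step 2: negligible coalitions.* This step needs only $a\ge1$. The error in (10) is $o_P(t_n)$ for $\mathcal S=\emptyset$ and $o_P(s_n)$ otherwise.

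If $|\mathcal S|\ge2$, then $\|Jg_{\le N}\|^2\le M_b(N)\|g_{\le N}\|^2=O(R^{d+b-2})$.

If $\mathcal S=\{j\}$ with $j\notin\mathcal A$, then $\sum_mc_m|e_m(x_j)|<\infty$ gives $|(Jg_{\le N})_\nu|\le Cc_\nu M_{b-1}(N)$. Summing squares over $|\nu|\le N$ again gives $O(R^{d+b-2})$.

In both cases, $v_{\mathbf x}(\mathcal S)=o_P(s_n)$.

*Step 3: the remaining coalitions.* For $\mathcal S=\emptyset$, and for $\mathcal S=\{j\}\subseteq\mathcal A$ with $x_j=t$, the vectors $Jg_{\le N}$ are
$$u^0_\nu=c_\nu M_b(N-|\nu|),\qquad u^{j,t}_\nu=e_{\nu_j}(t)\,c_{\nu_{-j}}M_b(N-|\nu|).$$
Let $V_p(N)=\sum_{\nu\in\mathbb N_0^p}c_\nu^2M_b(N-|\nu|)^2$, which is nondecreasing in $N$. We claim that $V_p(N)\sim D_pR^{2b+p}$. For $p=0$, this is (5).

For $p\ge1$, (5) shows that the measures $R^{-p}\sum_{|\nu|\le N}c_\nu^2\delta_{|\nu|/N}$ converge weakly to $u^{p/2-1}du/\Gamma(p/2)$ on $[0,1]$. By monotonicity, $R^{-2b}M_b(N(1-u))^2$ converges uniformly to $(1-u)^b/\Gamma(1+b/2)^2$. The beta integral proves the claim.

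Consequently $\|u^0\|^2=V_a(N)\sim t_n^2$. By dominated convergence,
$$\langle u^{j,t},u^{j,t'}\rangle=\sum_me_m(t)e_m(t')V_{a-1}(N-m)=\big(k_j(t,t')+o(1)\big)s_n^2.$$
For distinct $j,l\in\mathcal A$, the summability of $c_m|e_m(t)|$ gives
$$|\langle u^0,u^{j,t}\rangle|\le CV_{a-1}(N)=o(t_ns_n),\qquad|\langle u^{j,t},u^{l,t'}\rangle|\le CV_{a-2}(N)=o(s_n^2).$$
Each coordinate of these vectors is $O(R^b)$. This is $o(s_n)$, because $s_n\asymp R^{b+(a-1)/2}$ and $a\ge2$. Mixing convergence is unaffected by $o_P(1)$ terms, so Proposition 7 and Step 2 give, jointly,
$$v_{\mathbf x}(\emptyset)/t_n\Rightarrow_{\rm mix}\zeta_0,\qquad v_{\mathbf x}(\{j\})/s_n\Rightarrow_{\rm mix}\zeta_j(x_j)\quad(j\in\mathcal D).$$
Since $\mu(0)=1/d$ and $\mu(1)=1/(d(d-1))$,
$$\phi_j^{\mathbf x}=-\frac{v_{\mathbf x}(\emptyset)}d+\frac1{d-1}\Big(v_{\mathbf x}(\{j\})-\frac1d\sum_lv_{\mathbf x}(\{l\})\Big)+o_P(s_n).\tag{11}$$
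This proves (ii).

*Step 4: the intercept.* The new game is $v_{\mathbf x}(\mathcal S)-\alpha_0\boldsymbol\beta^\top\mathbf 1$, and it vanishes at $\emptyset$. Applying (9) with an empty active set gives
$$\boldsymbol\beta^\top\mathbf 1=\sum_{|\nu|\le N}c_\nu g_\nu+o_P(R^{(d+p)/2}).$$
For $\mathcal S=\emptyset$, the sum is $M_d(N)$. Hence $\alpha_0=O_P(t_nR^{-d})=O_P(R^{-a/2})$.

For $\mathcal S\ne\emptyset$, the sum is $O(R^p)$, so $\boldsymbol\beta^\top\mathbf 1=o_P(R^{d-1/2})$ and the correction is $o_P(s_n)$. Thus (11) holds without its first term.

Finally, for $\mathcal S=\mathcal D$ we have $\boldsymbol\beta^\top\mathbf 1\to1$ in probability. The prediction changes by $\alpha_0(1-\boldsymbol\beta^\top\mathbf 1)=o_P(1)$. ∎

### Proof of Proposition 4

Centering and positive scaling preserve rankings. The limiting comparisons are therefore those among the $\zeta_j(x_j)$, which are independent standard normals on $\mathcal A$ and zero elsewhere. Ties involving an active feature have probability zero. This gives the limiting probabilities, and Proposition 7 gives the recurrence.

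Without an intercept, all attributions have the sign of $-v_{\mathbf x}(\emptyset)$ with probability tending to one. In the limit, their absolute values are thus ordered like the variables $-\operatorname{sign}(\zeta_0)\zeta_j(x_j)$. These have the same joint law as the $\zeta_j(x_j)$. ∎

### Proof of Proposition 5

(i) By linearity in the labels, it suffices to treat $\mathcal A=\{j\}$; the noise alone is negligible by Proposition 9. Steps 1 and 2 above apply with $b=d-1$, and so does (11). Here $s_n=R^{d-1}/\Gamma(\frac{d+1}2)\sim M_b(N)$. The vector $(e_m(x_j)M_b(N-m))_m/s_n$ converges in $\ell^2$ to $(e_m(x_j))_m$. By (10), $v_{\mathbf x}(\{j\})/s_n\to f_j(x_j)$, and (11) gives the claim.

(ii) Rescale so that $\sigma_j=1$. By linearity, it suffices to treat a monomial $f=\mathbf z^\eta$ with $|\eta|=r$. By (4), its coefficients are
$$f_\nu=c_{\nu-\eta}\sqrt{\nu!/(\nu-\eta)!}\quad(\nu\ge\eta),$$
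and zero otherwise. They grow polynomially, and $\|f_{\le2N}\|^2\le(2N)^rM_d(2N)=O(R^{2r+d})$. Since $v_{\mathbf x}(\mathcal S)=\sum_\nu f_\nu\hat g_\nu+\boldsymbol\beta^\top\boldsymbol\varepsilon$, Proposition 9 gives
$$v_{\mathbf x}(\mathcal S)=\sum_{|\nu|\le N}f_\nu g_\nu+o_P(R^{r+(d+p)/2}).$$
For $\mathcal S\ne\emptyset$, Cauchy–Schwarz shows that this is $o_P(R^{d+r})$.

For $\mathcal S=\emptyset$, the sum vanishes unless every $\eta_j$ is even. In one variable with exponent $2h$, we have $f_{2i}=2^hc_{2i}\,i!/(i-h)!$ for $i\ge h$. Hence
$$\sum_if_{2i}c_{2i}z^i=(2z)^h\frac{d^h}{dz^h}(1-z)^{-1/2}=(2h-1)!!\,z^h(1-z)^{-1/2-h}.$$
Multiplying over the coordinates gives
$$\sum_{|\nu|\le N}f_\nu c_\nu=\mathbb E\Big[\prod_jZ_j^{\eta_j}\Big]\,M_{d+r}(N-r).$$
Now use (5) and $\mu(0)=1/d$. ∎

### Proof of Theorem 6

Given the inputs and $\mathbf x$, the variable $\boldsymbol\alpha^\top g(\mathbf X)$ is centered with variance $Q_n(g)$. With an intercept, its variance is
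$$Q_n^\circ(g)=Q_n(g)-\frac{(\mathbf 1^\top\mathbf K_\rho^{-1}g(\mathbf X))^2}{Q_n(1)}=\min_cQ_n(g-c).$$
It thus suffices to bound $\mathbb EQ_n$ from above and $\mathbb EQ_n^\circ$ from below.

Let $\bar k(t)=\mathbb Ek_j(Z,t)$ and $\tilde\psi_j(\mathbf z)=(k_j(x_j,z_j)-\bar k(z_j))W_j(\mathbf z)$. Then $\phi_j^{\mathbf x}-\mathbb E_{x_j}\phi_j^{\mathbf x}=\boldsymbol\alpha^\top\tilde\psi_j(\mathbf X)$. Below, $\mathbf z$ is an independent input and $Z'$ is an independent copy of $Z$. We use
$$0\le1-k_j(s,t)\le\frac{\gamma(s-t)^2}{2d},\qquad k_j(s,t)=1-\frac{\gamma(s-t)^2}{2d}+O\Big(\frac{(s-t)^4}{d^2}\Big).\tag{12}$$
The factor $W_j$ is independent of $(x_j,z_j)$ and lies between $\prod_{l\ne j}k_l(x_l,z_l)$ and $1$. Jensen's inequality gives $\mathbb EW_j\ge e^{-\gamma}$.

*Upper bounds.* Taking $h=0$ in (1) shows that $\mathbb EQ_n(\psi_j)$ and $\mathbb EQ_n(\tilde\psi_j)$ are $O(n/d^2)$. The same bound follows for $\psi_j-\psi_l$.

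Next let $G(\mathbf z)=\prod_{l\ne j}\bar k(z_l)$. Its norm in $\bigotimes_{l\ne j}\mathcal H_l$ is at most one, and $\mathbb EG\ge e^{-\gamma}$. Put $c_*=\mathbb EW_j/\mathbb EG\le e^\gamma$.

The function $W_j$ is 1-Lipschitz in each of the independent variables $k_l(x_l,z_l)$, and $G$ is 1-Lipschitz in each $\bar k(z_l)$. By (12), these variables have variance $O(d^{-2})$. The Efron–Stein inequality therefore gives $\mathbb E(W_j-c_*G)^2=O(1/d)$.

Take $h=c_*(k_j(x_j,\cdot)-\bar k)\,G$ in (1). Since $\mathbb E\|k_j(x_j,\cdot)-\bar k\|_{\mathcal H_j}^2=1-\mathbb Ek_j(Z,Z')\le\gamma/d$, we obtain
$$\mathbb EQ_n(\tilde\psi_j)=O(1/d+n/d^3)=O(1/d).$$

*Lower bounds.* Let $\mathbf w$ be any random vector with $\mathbf w^\top\mathbf 1=0$. Two applications of Cauchy–Schwarz give
$$\big(\mathbb E\,\mathbf w^\top g(\mathbf X)\big)^2\le\mathbb EQ_n^\circ(g)\cdot\mathbb E\,\mathbf w^\top\mathbf K_\rho\mathbf w.\tag{13}$$
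For a function $u$ with $\mathbb Eu(Z)=0$ and $\mathbb Eu(Z)^2=1$, set $w_i=(u(x_j^{(i)})-\bar u)/n$, where $\bar u$ is the sample mean. Then
$$\mathbb E\,\mathbf w^\top g(\mathbf X)=\Big(1-\frac1n\Big)\mathbb E[u(z_j)g(\mathbf z)].$$
Separating $\bar u$ and the diagonal terms, and using that the expectation on the right below is nonnegative, we also get
$$\mathbb E\,\mathbf w^\top\mathbf K_\rho\mathbf w\le2\,\mathbb E[u(Z)u(Z')k_j(Z,Z')]+\frac{4(1+\tau^2)}n.$$

First take $u$ to be the quadratic orthonormal polynomial of $Z$. It exists because the support has at least three points, and $\mathbb E[u(Z)Z^2]\ne0$. By (12) and the sixth moment,
$$\mathbb E[u(Z)u(Z')k_j(Z,Z')]=O(d^{-2}),\qquad\mathbb E[u(z_j)\psi_j]=\mathbb EW_j\Big(-\frac\gamma{2d}\mathbb E[u(Z)Z^2]+O(d^{-2})\Big).$$
Also $\mathbb E[u(z_j)\psi_l]=O(d^{-2})$, because coordinates $j$ and $l$ each contribute a factor $O(1/d)$ in (3). For large $d$, (13) shows that $\mathbb EQ_n^\circ(\psi_j)$ and $\mathbb EQ_n^\circ(\psi_j-\psi_l)$ are both at least a constant multiple of
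$$\frac{d^{-2}}{d^{-2}+1/n}\ge\frac n{2d^2}.$$

Now take $u(t)=t$ and multiply $\mathbf w$ by $x_j$, which leaves $\mathbb E\,\mathbf w^\top\mathbf K_\rho\mathbf w$ unchanged. By (12), $\mathbb E[ZZ'k_j(Z,Z')]=\gamma/d+O(d^{-2})$. The expectation $\mathbb E[x_jz_j\tilde\psi_j]$ equals this quantity times $\mathbb EW_j$. Hence (13) gives
$$\mathbb EQ_n^\circ(\tilde\psi_j)\gtrsim\frac{d^{-2}}{1/d+1/n}\asymp\frac{\min\{n,d\}}{d^2}.$$

*Correlation.* With independent features, each marginal contribution of $j$ in the interventional game averages to zero over $x_j$. So $\mathbb E_{x_j}\chi_j=0$, and
$$\mathbb E[\phi_j^{\mathbf x}\chi_j]=\mathbb E\big[(\phi_j^{\mathbf x}-\mathbb E_{x_j}\phi_j^{\mathbf x})\chi_j\big].$$
Cauchy–Schwarz and the two variance estimates finish the proof. ∎

## D FAQ

### Do These Results Contradict Mohammadi et al. (2025, 2026)?

No. Their algorithms correctly compute the Shapley values of the stated game, and the Shapley axioms hold for that game. Our results concern how the game changes with the sample. In particular, a feature ignored by the true function need not be a null player. QuadraSHAP also supports interventional games with a fixed background, and those values converge by Theorem 3(i).

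### How Does This Work Differ from Tuo and Zou (2024)?

They also study a linear functional of ridge regression by fitting its representer without noise, as in (2). Their RKHS is a Sobolev space, and the representer belongs to it. In Theorem 3 the representer lies outside the RKHS, and the limit law comes from the precise way in which its fit diverges.

### Which Ingredients Were Known?

The link between RKHS membership and the quadratic forms $Q_n$, which underlies Theorem 1, goes back to Parzen (1961). The absence of constants from the Gaussian RKHS is due to Steinwart et al. (2006). Xu and Stein (2017) and Dette and Zhigljavsky (2021) obtain related growth rates for noiseless observations in one dimension. Weighted polynomials are used to analyze Gaussian kernels by Karvonen and Särkkä (2020) and by Lin and Reimherr (2025). The exchangeability argument in Proposition 9 is of the kind used by Mourtada and Rosasco (2022).

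To our knowledge, the application to attributions is new, as are the joint limit law in Theorem 3 and the finite-sample estimates in Theorem 6.
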